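# Deciding Equivalence of Generalized Regular Expressions over Commutative Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonsangue, Caltais, Goriac, Lucanu, Rutten and Silva gave a procedure that decides bisimilarity of generalized regular expressions for non-deterministic functors. It terminates because sums are idempotent, so that every expression denotes a finite system. We remove this restriction. Constants and transition weights may come from arbitrary commutative monoids and may be nested in any way, and expressions can then denote infinite-state systems. We show that behavioural equivalence is decidable exactly when the monoids have decidable word problems. Counting monoid elements as single symbols, inequivalent expressions with $n$ symbols differ within depth $2^{2^{O(n^4)}}$, whatever the functor and the monoids, and doubly exponential depth can be necessary. For a fixed functor over finitely generated monoids, the additive rationals, or idempotent monoids with word problem in PSPACE, equivalence is in PSPACE. The main tool is a bound on the words needed to generate a congruence on $\mathbb N^n$ from the orbit of a pair of vectors under non-negative integer matrices.

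## 1. Introduction

Kleene's theorem [11] matches regular expressions with finite automata, and Milner [15] proved a counterpart for labelled transition systems modulo bisimilarity. Silva, Bonsangue and Rutten [22] obtained such results from a single construction. It takes a *non-deterministic functor* $\mathcal G$ and produces a language of generalized regular expressions, which denote exactly the behaviours of finite $\mathcal G$-coalgebras.

Bonsangue et al. [4, Theorem 4] proved that bisimilarity of these expressions is decidable. Their procedure takes derivatives of two expressions until no new pair appears. It stops because the sum $\oplus$ is associative, commutative and idempotent. They left quantitative systems and complexity bounds for future work.

Quantities do not add idempotently. The quantitative expressions of [21] and the generic expressions of [6] are designed so that they still denote finite systems. If one simply allows quantities in the language of [4], finiteness is lost. Consider the following expressions for streams of natural numbers, where $l\langle-\rangle$ gives the head and $r\langle-\rangle$ the tail:
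$$\varepsilon_1=\mu x.\,l\langle1\rangle\oplus r\langle x\oplus x\rangle,\qquad \varepsilon_2=\mu y.\,l\langle1\rangle\oplus r\langle y\oplus\varepsilon_1\rangle .$$
Both denote $(1,2,4,8,\dots)$, so no finite bisimulation relates them. Still, there is a finite proof. The heads agree, and the pair of tails $(\varepsilon_1\oplus\varepsilon_1,\ \varepsilon_2\oplus\varepsilon_1)$ arises from $(\varepsilon_1,\varepsilon_2)$ by adding $\varepsilon_1$ to both sides. This is a bisimulation up to congruence, in the sense of Bonchi and Pous [3].

We turn such proofs into a decision procedure for all functors built from commutative monoids, and we bound their depth. The contributions are as follows.

- Equivalence is decidable if and only if the monoids in the functor have decidable word problems (Theorem 1a). The theorem of [4] is the case of finite semilattices as constants and Boolean weights.
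- Expressions with $n$ symbols are equivalent as soon as they agree to depth $2^{2^{O(n^4)}}$. This bound is independent of the functor and of the monoids, whose elements count as single symbols (Theorem 1b).
- With the same measure of size, doubly exponential depth is necessary for one fixed functor (Theorem 4).
- For a fixed functor, equivalence is in PSPACE if each monoid is finitely generated, is a submonoid of $(\mathbb Q,+)$, or is idempotent with word problem in PSPACE (Theorem 5).

Termination of a search up to congruence can also be derived from Rédei's theorem [18], by an argument familiar from process algebra [10]. The general bounds for such ascending chain arguments are Ackermannian [8]. The technical core of this paper is Theorem 2, which gives a doubly exponential bound instead.

*Organization of the paper.* Section 2 defines the functors and expressions. Section 3 states the main theorem and outlines the procedure. Section 4 translates expressions into matrices, and Section 5 proves the bound on congruences. Section 6 gives the procedure and proves the main theorem. Section 7 contains the lower bound and the PSPACE bound. Section 8 discusses related work and open questions.

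## 2. Regular Expressions for Weighted Coalgebras

**Monoids.** Monoids are commutative and written additively, unless stated otherwise. A monoid comes with a decidable set of *names* for the elements that may be used in expressions. Its *word problem* asks whether two finite lists of names have the same sum. A *congruence* is an equivalence relation compatible with addition.

**Weighted functors.** These are the functors on sets given by
$$\mathcal G::=\mathsf{Id}\mid M\mid \mathcal G\times\mathcal G\mid \mathcal G\boxplus\mathcal G\mid \mathcal G^A\mid M^{(\mathcal G)},$$
where $M$ is a monoid and $A$ is a non-empty finite set. As in [4], $X\boxplus Y$ is the disjoint union of $X$, $Y$ and $\{\bot,\top\}$, with injections $\kappa_1,\kappa_2$. The set $M^{(X)}$ consists of the finitely supported maps $X\to M$, and $M^{(f)}(\varphi)(y)=\sum_{f(x)=y}\varphi(x)$.

We exclude the degenerate cases: $\mathcal G\ne\mathsf{Id}$, and a monoid used in $M^{(-)}$ has a named non-zero element. The functors occurring in the construction of $\mathcal G$ are its *ingredients*. All weighted functors are finitary and preserve injections.

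Finite powerset is $M^{(-)}$ for the two-element semilattice, so all non-deterministic functors are weighted functors. Finite distributions with rational probabilities form a subfunctor of $\mathbb Q^{(-)}$, so Markov chains are covered too.

If $X$ has a constant $0$ and a binary operation $+$, then so does $\mathcal F(X)$, for every weighted functor $\mathcal F$. On $M$ these are the monoid operations. On products, powers and $M^{(-)}$ they are pointwise. On a sum, $0=\bot$ is neutral, $\top$ is absorbing, and
$$\kappa_i\sigma+\kappa_i\tau=\kappa_i(\sigma+\tau),\qquad \kappa_1\sigma+\kappa_2\tau=\kappa_2\tau+\kappa_1\sigma=\top .$$
If $f$ preserves $0$ and $+$, so does $\mathcal F(f)$. If $X$ is a monoid, so is $\mathcal F(X)$.

**A language of expressions.** We use the language of [4, 22], with the weight constructor of [21] in place of singleton sets. Fix $\mathcal G$. Types are ingredients of $\mathcal G$. Variables have type $\mathcal G$, and the expressions of type $\mathsf{Id}$ are those of type $\mathcal G$. Let $\mathsf{Exp}$ be the set of closed expressions of type $\mathcal G$, called *$\mathcal G$-expressions*, with $0=\underline\emptyset$ and $+=\oplus$.

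The table gives the remaining typing rules and the derivative $\delta_{\mathcal F}$, which maps closed expressions of type $\mathcal F$ to $\mathcal F(\mathsf{Exp})$. Here $\varepsilon,\varepsilon'$ have type $\mathcal F$, $\gamma$ has type $\mathcal G$, and $\delta_{\mathsf{Id}}(\varepsilon)=\varepsilon$.

| expression | type | derivative |
|---|---|---|
| $\underline\emptyset$ | any | $0$ |
| $\varepsilon\oplus\varepsilon'$ | $\mathcal F$ | $\delta_{\mathcal F}\varepsilon+\delta_{\mathcal F}\varepsilon'$ |
| $\mu x.\gamma$ | $\mathcal G$ | $\delta_{\mathcal G}(\gamma[\mu x.\gamma/x])$ |
| $m$ | $M$ | $m$ |
| $l\langle\varepsilon\rangle$; $r\langle\varepsilon\rangle$ | $\mathcal F\times\mathcal F'$; $\mathcal F'\times\mathcal F$ | $(\delta_{\mathcal F}\varepsilon,0)$; $(0,\delta_{\mathcal F}\varepsilon)$ |
| $l[\varepsilon]$; $r[\varepsilon]$ | $\mathcal F\boxplus\mathcal F'$; $\mathcal F'\boxplus\mathcal F$ | $\kappa_1\delta_{\mathcal F}\varepsilon$; $\kappa_2\delta_{\mathcal F}\varepsilon$ |
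| $a(\varepsilon)$ | $\mathcal F^A$ | $a\mapsto\delta_{\mathcal F}\varepsilon$, and $0$ elsewhere |
| $m\cdot\varepsilon$ | $M^{(\mathcal F)}$ | $\delta_{\mathcal F}\varepsilon\mapsto m$, and $0$ elsewhere |

We call the operations in the last four rows *constructors*. The body $\gamma$ of a binder must be *guarded*: every variable occurrence in it lies under a constructor. The *size* of an expression is the number of nodes of its syntax tree, so a name counts as one symbol.

**Equivalence.** Let $g\colon S\to\mathcal G(S)$ be a coalgebra and $R$ an equivalence relation on $S$. Write $\sigma\equiv_R\tau$ if $\sigma,\tau\in\mathcal G(S)$ have the same image in $\mathcal G(S/R)$. *Behavioural equivalence* $\sim$ is the largest equivalence $R$ such that $s\mathrel Rt$ implies $g(s)\equiv_Rg(t)$. For non-deterministic functors it is the bisimilarity of [4].

Let $\sim_0$ be the total relation, and let $s\sim_{k+1}t$ mean $g(s)\equiv_{\sim_k}g(t)$. If $s\sim_kt$, we say that $s$ and $t$ *agree to depth $k$*. These relations decrease with $k$ and contain $\sim$.

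The relation $\sim$ is the kernel of the map to the final coalgebra [19], and $\sim_k$ is the kernel of the canonical map to $\mathcal G^k(1)$. Coalgebra homomorphisms therefore preserve and reflect all of them. Expressions are compared in the coalgebra $(\mathsf{Exp},\delta_{\mathcal G})$.

## 3. A Decision Procedure without Idempotence

**Theorem 1.** *Let $\mathcal G$ be a weighted functor.*

*a) Equivalence of $\mathcal G$-expressions is decidable if and only if every monoid occurring in $\mathcal G$ has a decidable word problem.*

*b) For arbitrary monoids, two $\mathcal G$-expressions of total size $n$ are equivalent if and only if they agree to depth $2^{2^{cn^4}}$. The constant $c$ is absolute.*

The procedure distinguishes two kinds of occurrences of $\mathsf{Id}$ in $\mathcal G$. An occurrence is *inner* if it lies within some $M^{(-)}$, and *outer* otherwise. At an inner occurrence, $\oplus$ adds weights and leaves the successor states unchanged. Only finitely many states arise there, and we refine a partition of them.

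At an outer occurrence, $\oplus$ adds the successor states themselves. This is the source of infinitely many states, but the dynamics is linear. Each refinement step thus becomes a comparison of two vectors under all products of some matrices, and we carry it out up to congruence.

## 4. A Linear View on the Coalgebra of Expressions

Write $\mathcal G(X,Y)$ for the result of substituting $X$ at the outer and $Y$ at the inner occurrences of $\mathsf{Id}$. It is a monoid whenever $X$ is a monoid and $Y$ is a set. If $Y\subseteq X$, we regard it as a subset of $\mathcal G(X)$.

Fix $\mathcal G$-expressions $\varepsilon_1,\varepsilon_2$ of total size $n$. We identify the elements of a finite set $Q$ with the unit vectors of $\mathbb N^Q$.

**Lemma 1.** *There are a set $Q$ with $|Q|\le n$, elements $q_1,q_2\in Q$, a set $K\subseteq\mathbb N^Q$ containing $q_1,q_2$, and a monoid homomorphism $g\colon\mathbb N^Q\to\mathcal G(\mathbb N^Q,K)$ with the following properties.*

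1. *$\varepsilon_1\sim\varepsilon_2$ if and only if $q_1\sim q_2$ in the coalgebra $(\mathbb N^Q,g)$, and likewise for each $\sim_k$.*
2. *$|K|\le n^3+3$, and every vector in $K$ or in some $g(q)$, $q\in Q$, has entry sum at most $n^2$.*

*For fixed $\mathcal G$ these data are computable in polynomial time, with monoid elements kept as formal sums of names.*

*Proof.* Assign types to the nodes of the two syntax trees from the roots down. Let $Q$ consist of the roots $q_1,q_2$ and the constructor arguments of type $\mathsf{Id}$. For a node $q$, let $\hat q$ be the closed expression obtained by replacing each free variable by the closure of its binder.

For $q\in Q$, the computation of $\delta_{\mathcal G}(\hat q)$ walks down the tree from $q$. It passes through binders, jumps from a variable to its binder, and stops on reaching type $\mathsf{Id}$. It meets variables only at type $\mathcal G$, that is, before crossing a constructor. By guardedness, each branch jumps at most once. So the walk has at most $n^2$ leaves.

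Let $S$ be the set of terms over $Q$ built with $\underline\emptyset$ and $\oplus$. The walk defines an element $\delta'(q)\in\mathcal G(S)$. Extend $\delta'$ to $S$ so that it preserves $0$ and $+$. By the clauses for $\delta$, the map $S\to\mathsf{Exp}$ extending $q\mapsto\hat q$ is a coalgebra homomorphism.

Let $\nu\colon S\to\mathbb N^Q$ count occurrences, and let $g\colon\mathbb N^Q\to\mathcal G(\mathbb N^Q)$ be the monoid homomorphism with $g(q)=\mathcal G(\nu)(\delta'q)$. The maps $g\nu$ and $\mathcal G(\nu)\delta'$ preserve $0$ and $+$ and agree on $Q$. Hence $\nu$ is a coalgebra homomorphism too, which proves property 1.

Let $K$ consist of $0,q_1,q_2$ and the vectors that the walks place at inner occurrences, listed before any weights are added up. Addition in $\mathcal G(\mathbb N^Q)$ creates no new vectors at inner occurrences, so $g$ takes values in $\mathcal G(\mathbb N^Q,K)$. Each leaf of a walk contributes at most one unit to one vector. This gives property 2 and the time bound. ∎

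**Directions.** A *direction* is a path in $\mathcal G$ from the root to an outer $\mathsf{Id}$, with a letter chosen at each power. Let $\mathrm{Dir}$ be the finite set of directions. Adjoin an absorbing element $\infty$ to $\mathbb N^Q$. For $\alpha\in\mathrm{Dir}$ and $x\in\mathbb N^Q$, follow $\alpha$ in $g(x)$, and define $\partial_\alpha x$ to be:

- the vector found at the end, if the end is reached;
- $0$, if the path meets $\bot$;
- $\infty$, if it meets $\top$ or the injection opposite to the one it requires.

The rules for addition on $\boxplus$ show that $\partial_\alpha\colon\mathbb N^Q\to\mathbb N^Q\cup\{\infty\}$ is a monoid homomorphism.

For an equivalence $E$ on $K$, let $o_E(x)$ be the image of $g(x)$ in $\mathcal G(1,K/E)$. The map $o_E$ is also a monoid homomorphism.

**Lemma 2.** *Let $R$ be an equivalence on $\mathbb N^Q$ and $E$ its restriction to $K$. Then $g(x)\equiv_Rg(y)$ if and only if $o_E(x)=o_E(y)$ and, for every direction $\alpha$, the elements $\partial_\alpha x$ and $\partial_\alpha y$ are both $\infty$ or are related by $R$.*

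*Proof.* The map $K/E\to\mathbb N^Q/R$ is injective. So $g(x)\equiv_Rg(y)$ says that the two elements have the same image in $\mathcal G(\mathbb N^Q/R,K/E)$. This holds exactly when they have the same image in $\mathcal G(1,K/E)$ and carry related vectors at the end of every direction that reaches its end. If the images in $\mathcal G(1,K/E)$ agree, any other direction stops for the same reason on both sides, and gives $0$ twice or $\infty$ twice. ∎

**Matrices.** Represent $\infty$ by an extra coordinate $\dagger$. Let $T_\alpha$ be the matrix over $Q\cup\{\dagger\}$ whose row $q$ is $\partial_\alpha q$ if this is finite, and the unit vector $\dagger$ otherwise. Row $\dagger$ is the unit vector $\dagger$. For a word $w$, let $T_w$ be the corresponding product of matrices.

For $x\in\mathbb N^Q$, the vector $xT_\alpha$ equals $\partial_\alpha x$ if that is finite, and has a positive $\dagger$-entry otherwise. Extend $o_E$ to a homomorphism
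$$h_E\colon\mathbb N^{Q\cup\{\dagger\}}\to\mathcal G(1,K/E)\cup\{\infty\}$$
by sending $\dagger$ to a new absorbing element $\infty$. Define
$$x\approx_Ey\quad\Longleftrightarrow\quad h_E(xT_w)=h_E(yT_w)\ \text{ for all }w\in\mathrm{Dir}^*.$$
The kernel of $h_E$ is a congruence about which we know nothing else. The next section shows that bounded words suffice to test $\approx_E$ in any case.

## 5. Short Words Generate the Congruence

In this section $\Sigma$ is any alphabet, $T_a$ for $a\in\Sigma$ are $n\times n$ matrices over $\mathbb N$, and $\xi,\eta\in\mathbb N^n$ are row vectors. We assume that $\xi$, $\eta$ and all rows of all $T_a$ have entry sum at most $2^n$. Then the rows of $T_w$ have sum at most $2^{n|w|}$.

**Theorem 2.** *There is a number $L(n)=2^{2^{O(n^4)}}$, depending only on $n$, with the following property. If a congruence on $\mathbb N^n$ contains $(\xi T_w,\eta T_w)$ for all words of length at most $L(n)$, then it contains these pairs for all words.*

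The proof uses two lemmas on matrix products and two on congruences. Vectors and matrices are ordered entrywise, and their *support* is the set of positions of non-zero entries. We rely on two published results.

- **Simon [23].** Given a morphism from non-empty words to a finite semigroup $S$, every non-empty word has a factorization tree of height at most $9|S|$ in which the children of any node with three or more children all have the same idempotent value. Consequently, for $r\ge3$, a word of length at least $r^{9|S|}$ has $r$ consecutive non-empty factors with the same idempotent value.
- **Pottier [16].** Let $A$ be an integer matrix of rank $r$ in which the absolute values in each row sum to at most $b$. Every solution of $Ax=0$ over $\mathbb N$ is a sum of solutions over $\mathbb N$ with entry sum at most $(1+b)^r$.

### 5.1. Shortening a product

Put $\Phi(s,d)=(d+3)^{2n^2}(5ns)^{9\cdot2^{n^2}}$. Positions of a word $w$ are the numbers $0,\dots,|w|$. *Cutting* $w$ between two positions deletes the factor between them.

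**Lemma 3.** *Let $s\ge2$, $d\ge0$ and $|w|\ge\Phi(s,d)$. There are $s$ positions in $w$ such that cutting between any two of them gives a word $w'$ with the following properties: $T_{w'}$ and $T_w$ have the same support, and $T_{w'}(p,r)\le T_w(p,r)$ whenever $T_w(p,r)\le2^d$.*

*Proof.* Let $X_i$ and $Y_i$ be the matrices of the prefix and suffix of $w$ at position $i$. Colour $i$ by the bit lengths of all entries of $X_i$ and $Y_i$, capped at $d+2$, where $0$ has bit length $0$. There are at most $(d+3)^{2n^2}$ colours. So some colour occurs at more than $(5ns)^{9\cdot2^{n^2}}$ positions.

Treat the factors between consecutive positions of this colour as letters, and map them to their supports in the semigroup of binary relations on $n$ points. Simon's theorem gives positions $j_0<\dots<j_{5ns}$ of one colour such that the factor between any two of them has the same idempotent support $e$. In particular, $e$ is transitive. We select $j_{5n},j_{10n},\dots,j_{5ns}$.

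Let $i<i'$ be selected, so that $T_{w'}=X_iY_{i'}$. Since $X_i$ and $X_{i'}$ have the same support, so do $T_{w'}$ and $T_w$.

Suppose $T_w(p,r)\le2^d$. This entry counts the paths from $p$ to $r$ labelled $w$, in the multigraph with $T_a(q,q')$ edges labelled $a$ from $q$ to $q'$. We compare it with
$$T_{w'}(p,r)=\sum_qX_i(p,q)\,Y_{i'}(q,r).$$
If $(q,q)\in e$, the term for $q$ is at most the number of paths that are in $q$ at both $i$ and $i'$. So these terms together are at most the number of paths that are in the same state at $i$ and $i'$.

If the remaining terms vanish, we are done. Otherwise let $\gamma>0$ be the largest of them, attained at a state $q$ with $(q,q)\notin e$. It suffices to find $n\gamma$ paths that are in different states at $i$ and $i'$.

At least $4n$ of the positions $j_k$ lie strictly between $i$ and $i'$. Let $j$ be one of them. By the colouring, $X_j(p,q)$ and $Y_j(q,r)$ are positive. Their product is at most $2^d$, so their bit lengths are below the cap, and equal those of $X_i(p,q)$ and $Y_{i'}(q,r)$. Hence at least $\gamma/4$ paths are in $q$ at position $j$.

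No path is in $q$ at two such positions, because $(q,q)\notin e$. This gives at least $n\gamma$ paths. If one of them were in a state $q'$ at both $i$ and $i'$, then $(q,q')$ and $(q',q)$ would lie in $e$, and so would $(q,q)$. This is impossible. ∎

Write $v\preceq w$ if $T_v\le T_w$ and the two matrices have the same support.

**Lemma 4.** *There is a number $\ell=2^{2^{O(n^4)}}$, depending only on $n$, such that for every word $w$ the set $\{T_v: v\preceq w,\ |v|\le\ell\}$ is non-empty and $T_w$ is an integer linear combination of its elements.*

*Proof.* Define
$$\ell_1(d)=\Phi(n^2+2,d),\qquad \ell_2(d)=\Phi(2n^5\ell_1(d)+2,d),$$
and let $d_0=0$ and $d_{i+1}=n\ell_2(d_i)$. Since $n\ell_2(d)\le(d+2)^{2^{O(n^2)}}$, the number $\ell=\ell_2(d_{n^2})$ has the stated size.

One of the $n^2+1$ intervals $(2^{d_i},2^{d_{i+1}}]$, $0\le i\le n^2$, contains no entry of $T_w$. Fix such an $i$, and write $d=d_i$, $\ell_1=\ell_1(d)$ and $\ell_2=\ell_2(d)$.

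Let $W$ be the set of words $v$ such that $T_v$ has the support of $T_w$, and $T_v(p,r)\le T_w(p,r)$ whenever $T_w(p,r)\le2^d$. It contains $w$ and is closed under the cuts of Lemma 3. If $v\in W$ and $|v|\le\ell_2$, all entries of $T_v$ are at most $2^{d_{i+1}}$, so $v\preceq w$. By Lemma 3, a shortest word of $W$ has length less than $\ell_1\le\ell_2$. It remains to show that the words of $W$ of length at most $\ell_2$ span all $T_v$, $v\in W$, over $\mathbb Z$.

We first work over $\mathbb Q$. Let $v\in W$ with $|v|>\ell_1$. Lemma 3 gives $n^2+2$ positions, with prefix matrices $X_1,X_2,\dots$ and suffix matrices $Y_1,Y_2,\dots$. Some $X_j$ with $j\ge2$ is a rational combination of the earlier ones. Multiplying by $Y_j$ expresses $T_v$ through the matrices $X_kY_j$, $k<j$, which belong to shorter words of $W$. By induction, all $T_v$ with $v\in W$ lie in the rational span $V$ of those with $|v|\le\ell_1$.

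Let $\Lambda$ be the group generated by the latter matrices. Choose a basis of $V$ among them, and let $\Delta$ be the absolute value of a non-zero maximal minor of this basis, with $\Delta=1$ if $V=0$. Cramer's rule gives
$$\Delta\,(V\cap\mathbb Z^{n\times n})\subseteq\Lambda,\qquad \Delta\le(n2^{n\ell_1})^{n^2}\le2^{2n^3\ell_1}.$$

Now let $v\in W$ with $|v|>\ell_2$. Lemma 3 gives $2n^5\ell_1+2$ positions. A chain of subgroups of $(\mathbb Z/\Delta)^{n\times n}$ has at most $2n^5\ell_1$ strict steps. So for some $j\ge2$ we have $X_j=\sum_{k<j}c_kX_k+\Delta Z$, with integers $c_k$ and an integer matrix $Z$. Then
$$T_v=\sum_{k<j}c_kX_kY_j+\Delta ZY_j .$$
The integer matrix $ZY_j$ lies in $V$, so the last term lies in $\Lambda$. The matrices $X_kY_j$ belong to shorter words of $W$. Induction on $|v|$ completes the proof. ∎

### 5.2. Consequences in a congruence

We view a congruence $\theta$ on $\mathbb N^n$ as a subset of $\mathbb N^{2n}$, and write $x\equiv y$ for $(x,y)\in\theta$. The first part of the next lemma goes back to Eilenberg and Schützenberger [7].

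**Lemma 5.** *a) If $z,p,q\in\mathbb N^{2n}$ and $z,\ z+p,\ z+q\in\theta$, then $z+p+q\in\theta$.*

*b) Let $d\ge1$ and let $p_U\in\mathbb N^{2n}$ for $U\subseteq[d]=\{1,\dots,d\}$. If $\sum_{U\subseteq S}p_U\in\theta$ for every proper subset $S$ of $[d]$, then $\sum_{U\ne[d]}p_U\in\theta$.*

*Proof.* a) With $z=(x,y)$, $p=(p_1,p_2)$ and $q=(q_1,q_2)$,
$$x+p_1+q_1\equiv y+p_2+q_1\equiv x+p_2+q_1\equiv y+p_2+q_2 .$$

b) We show that $\sum_{U\in\mathcal D}p_U\in\theta$ for every non-empty, downward closed family $\mathcal D$ of proper subsets, by induction on $|\mathcal D|$. If $\mathcal D$ has a greatest element, this is the hypothesis. Otherwise $\mathcal D$ is the union of two smaller such families. Apply a), with $z$ the sum over their intersection. ∎

**Lemma 6.** *Let $B\ge2$ and $m\ge1$. For $1\le k\le m$, let $z_k,p_k\in\mathbb N^{2n}$ have entries at most $B$ and satisfy $z_k,\ z_k+p_k\in\theta$. Let $z\in\theta$ satisfy $z\ge z_k$ for all $k$, and suppose that $z$ is at least $B^{16n^2}$ on the support of every $p_k$. Then $z+p\in\theta$ for every $p\in\mathbb N^{2n}$ that is an integer combination of the $p_k$.*

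*Proof.* Discarding repetitions among the $p_k$, we may assume $m\le(B+1)^{2n}$. Apply Pottier's theorem to the $2n$ equations
$$p+\sum_kc'_kp_k=\sum_kc_kp_k$$
in the non-negative unknowns $p,c,c'$. It shows that the given $p$ is a sum of vectors that satisfy such an equation with
$$\sum_kc'_k\le(2mB+2)^{2n}\le B^{14n^2}.$$
By Lemma 5a it suffices to treat one such vector $p=(a,b)$.

Write $z=(x,y)$, $z_k=(x_k,y_k)$ and $p_k=(a_k,b_k)$. Let $\bar x$ be the entrywise maximum of the $x_k$. Define a congruence by $u\equiv'u'$ if and only if $\bar x+u\equiv\bar x+u'$. Since $x_k+a_k\equiv y_k+b_k\equiv x_k+b_k$, we have $a_k\equiv'b_k$ for all $k$.

Put $(f,f')=\sum_kc'_kp_k$. Both $(f,f')$ and $(a+f,b+f')$ are non-negative combinations of the $p_k$. Hence $a+f\equiv'b+f'\equiv'b+f$, that is,
$$\bar x+f+a\equiv\bar x+f+b .$$
On coordinates where $f$ vanishes, $\bar x+f\le x$ because $z\ge z_k$. On the others, $\bar x+f\le B+B^{14n^2+1}\le x$. Adding $x-\bar x-f$ gives $x+a\equiv x+b\equiv y+b$. ∎

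### 5.3. Proof of Theorem 2

For a matrix $X$, write $\langle X\rangle=(\xi X,\eta X)$. Let $\ell$ be as in Lemma 4, and put
$$d_0=1,\qquad d_{i+1}=d_i+16n^3(d_i+1)(\ell+1),\qquad r=d_{2n+1},\qquad L(n)=(r+1)(\ell+1).$$
Then $L(n)=2^{2^{O(n^4)}}$. Let $\theta$ be a congruence, let $|w|>L(n)$, and assume that $\langle T_v\rangle\in\theta$ for all words $v$ shorter than $w$. It suffices to show that $\langle T_w\rangle\in\theta$.

Write $w=w_1\cdots w_{r+1}$, with $|w_i|=\ell+1$ for $i\le r$. Then $|w_{r+1}|>\ell$. For $i\le r$ choose $w_i'\preceq w_i$ of length at most $\ell$, and put
$$A_i=T_{w_i'},\qquad P_i=T_{w_i}-A_i\ge0 .$$
Wherever $P_i$ is positive, $A_i$ is positive and $T_{w_i}$ is at least $2$.

Let $t_j=w_{j+1}\cdots w_{r+1}$, and let $I_j\subseteq[2n]$ be the support of $\langle P_1\cdots P_jT_{t_j}\rangle$. The sets $I_j$ decrease with $j$. So there are consecutive terms $d=d_i$ and $D=d_{i+1}$, with $i\le2n$, such that $I_d=I_D$. Call this set $I$. For a word $t$ define
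$$p(t)=\langle P_1\cdots P_dT_t\rangle,\qquad z(t)=\langle T_{w_1\cdots w_d}T_t\rangle-p(t).$$
Both are non-negative, and both are linear and monotone in $T_t$.

We claim that $z(t)\in\theta$ whenever $|t|\le|t_d|$. For $U\subseteq[d]$ let $p_U=\langle X_1\cdots X_dT_t\rangle$, where $X_i=P_i$ for $i\in U$ and $X_i=A_i$ otherwise. The sum $\sum_{U\subseteq S}p_U$ is the pair belonging to the word obtained from $w_1\cdots w_dt$ by replacing $w_i$ with $w_i'$ for all $i\in[d]\setminus S$. For proper $S$ this word is shorter than $w$. Lemma 5b proves the claim.

By Lemma 4, $T_{t_d}$ is an integer combination of $T_{v_1},\dots,T_{v_m}$, where $m\ge1$, $v_k\preceq t_d$ and $|v_k|\le\ell<|t_d|$. We verify the hypotheses of Lemma 6 for
$$z_k=z(v_k),\quad p_k=p(v_k),\quad z=z(t_d),\quad p=p(t_d),\quad B=2^{n(d+1)(\ell+1)} .$$

- By the claim, $z$ and all $z_k$ lie in $\theta$.
- The vector $z_k+p_k$ belongs to the word $w_1\cdots w_dv_k$, which is shorter than $w$. So it lies in $\theta$. Its entries are at most $B$.
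- Since $v_k\preceq t_d$, we have $z\ge z_k$, and $p_k$ has support $I$.
- By linearity, $p$ is an integer combination of the $p_k$.
- Each coordinate in $I=I_D$ is reached from $\xi$ or $\eta$ through positive entries of $P_1,\dots,P_D,T_{t_D}$. We have $z\ge\langle A_1\cdots A_dT_{w_{d+1}}\cdots T_{w_D}T_{t_D}\rangle$. Following the same entries in this product shows that $z$ is at least $2^{D-d}=B^{16n^2}$ on $I$.

Lemma 6 gives $\langle T_w\rangle=z+p\in\theta$. ∎

## 6. Circular Coinduction up to Congruence

We return to the notation of Section 4. After padding to dimension $n+1$, the matrices $T_\alpha$ and the vectors of $K$ satisfy the assumptions of Section 5, since $n^2\le2^{n+1}$. Put $L=L(n+1)$.

The routine $\mathrm{Check}(E,x,y)$, for $x,y\in K$, adapts the reduction rules of [4], using congruence closure as in [3]. It keeps a set $H$ of hypotheses, initially empty, and a first-in first-out queue of goals, initially containing $(x,y)$. It applies the first applicable rule.

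- **[Done]** If the queue is empty, succeed.
- **[Reduce]** If the first goal lies in the congruence generated by $H$, remove it.
- **[Fail]** If the first goal $(u,v)$ has $h_E(u)\ne h_E(v)$, fail.
- **[Derive]** Move the first goal $(u,v)$ to $H$, and append the goals $(uT_\alpha,vT_\alpha)$ for all $\alpha\in\mathrm{Dir}$.

The test in [Reduce] is the uniform word problem for finitely presented commutative monoids, which is decidable [13]. It does not involve the monoids of $\mathcal G$. The test in [Fail] reduces to their word problems, by recursion on $\mathcal G$. The initial goal has *level* $0$, and [Derive] raises the level by one.

**Theorem 3.** *$\mathrm{Check}(E,x,y)$ stops without adding any hypothesis of level greater than $L$. It succeeds if and only if $x\approx_Ey$.*

*Proof.* Every goal has the form $(xT_w,yT_w)$, so failure implies $x\not\approx_Ey$.

Let $\theta_k$ be the congruence generated by $H$ once all goals of level at most $k$ have been processed without failure. It is contained in the kernel of $h_E$. Each $T_\alpha$ maps the generators of $\theta_k$ to goals of level at most $k+1$, and hence into $\theta_{k+1}$. Being additive, it maps all of $\theta_k$ into $\theta_{k+1}$.

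By induction, $\theta_k$ contains $(xT_w,yT_w)$ for all $|w|\le k$. By Theorem 2, $\theta_L$ contains these pairs for all $w$. So if no failure occurs up to level $L$, then $x\approx_Ey$, and all goals of level $L+1$ are removed by [Reduce]. ∎

The full procedure computes
$$E_0=K\times K,\qquad E_{i+1}=\{(x,y)\in K\times K: x\approx_{E_i}y\}.$$
If $E\subseteq E'$, then $h_{E'}$ factors through $h_E$, so ${\approx_E}\subseteq{\approx_{E'}}$. The equivalences $E_i$ therefore decrease, and $E_*=E_{|K|}$ is a fixed point. The procedure answers yes if $(q_1,q_2)\in E_*$.

*Proof of Theorem 1.* We show that, on $K$,
$$E_*\ \subseteq\ {\sim}\ \subseteq\ {\sim_{|K|(L+1)}}\ \subseteq\ E_* .\tag{1}$$

Let $R$ be the restriction of $\approx_{E_*}$ to $\mathbb N^Q$. Its restriction to $K$ is $E_*$. If $x\mathrel Ry$, then $o_{E_*}(x)=o_{E_*}(y)$ and $xT_\alpha\approx_{E_*}yT_\alpha$ for all $\alpha$. Thus $\partial_\alpha x$ and $\partial_\alpha y$ are both $\infty$ or are related by $R$. Lemma 2 gives $g(x)\equiv_Rg(y)$. Hence $R\subseteq{\sim}$, which proves the first inclusion. The second always holds.

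For the third, we show by induction that $\sim_{i(L+1)}$ is contained in $E_i$ on $K$. The case $i=0$ is trivial. Put $k=i(L+1)$, and let $x,y\in K$ satisfy $x\sim_{k+L+1}y$. For $|w|\le L$, repeated use of Lemma 2 shows that $xT_w$ and $yT_w$ both have a positive $\dagger$-entry or are related by $\sim_{k+1}$. One more use of Lemma 2, together with the induction hypothesis, gives $h_{E_i}(xT_w)=h_{E_i}(yT_w)$. Theorem 2, applied to the kernel of $h_{E_i}$, gives $(x,y)\in E_{i+1}$.

Part b) follows from (1) and Lemma 1. If the word problems are decidable, then Theorem 3 computes $E_*$, and so decides equivalence.

Conversely, fix an occurrence of a monoid $M$ in $\mathcal G$. Let $C[-]$ be a nest of constructors leading to this occurrence, with a non-zero weight at each weighted step. Encode a list $m_1,\dots,m_j$ as $C[m_1\oplus\dots\oplus m_j]$ if the occurrence is a constant, and as $C[m_1\cdot\underline\emptyset\oplus\dots\oplus m_j\cdot\underline\emptyset]$ otherwise. Lists with the same sum give the same derivative. Each constructor of $C$ acts injectively on derivatives, also after taking a quotient of $\mathsf{Exp}$. So lists with different sums give inequivalent expressions. This reduces the word problem of $M$ to equivalence and completes part a). ∎

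**Remark (commutativity is needed).** The definition of $\delta$ still makes sense for the stream functor $M\times\mathsf{Id}$ with a non-commutative monoid $M$. Take the free monoid on $a,b,c$, and collapse to one absorbing element $\infty$ all words with a factor $ba^ibc^jb$ such that the $i$-th Turing machine has not halted after $j$ steps. This finitely generated monoid has a decidable word problem.

The expression $\bar m=\mu x.\,l\langle m\rangle\oplus r\langle x\rangle$ denotes a constant stream, and $\varepsilon=\mu x.\,r\langle x\oplus\bar c\rangle$ denotes $(c^j)_{j\ge0}$. Hence $\overline{ba^ib}\oplus\varepsilon\oplus\bar b\sim\overline\infty$ if and only if machine $i$ never halts. Equivalence is therefore undecidable.

## 7. The Cost of Deciding Equivalence

### 7.1. Doubly exponential depth is necessary

Let $\mathbb L$ be the monoid $\mathbb Q\cap[0,1]$ with addition truncated at $1$. For the functor $\mathbb L\times\mathsf{Id}^{\{0,1\}}$, an expression denotes a map $\{0,1\}^*\to\mathbb L$, and $\oplus$ is pointwise addition. Agreement to depth $j$ means agreement on all words of length less than $j$.

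**Theorem 4.** *For every $k\ge1$ there are inequivalent expressions of size $k^{O(1)}$ for the functor $\mathbb L\times\mathsf{Id}^{\{0,1\}}$ that agree to depth $2^{2^{k-1}}$.*

As in Theorem 1b, names count as single symbols. The rationals used below have very long binary expansions.

*Proof.* Put $N_0=1$ and $N_j=N_{j-1}(N_{j-1}+1)$. Then $2^{2^{k-1}}\le N_k<2^{2^k}$. Let $P\ge2^{k+1}$ be the product of the first $k+1$ primes, and call $P$ letters $a$ a *unit*. The use of primes follows [24].

We work over $\Sigma=\{a,b_0,\dots,b_{k-1},c_1,\dots,c_k\}$. Splitting a word at the letters of a set $\Gamma\subseteq\Sigma$ yields *pieces*, which may be empty. We name three kinds of pieces:

- *runs*, for $\Gamma=\Sigma\setminus\{a\}$;
- *$j$-blocks* ($0\le j\le k$), for $\Gamma=\{b_i:i\ge j\}$;
- *$j$-segments* ($1\le j\le k$), for $\Gamma=\{c_j\}\cup\{b_i:i\ge j\}$.

Let $f(w)$ be the sum of the following penalties, where $|v|_a$ counts the letters $a$ in $v$:

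1. $1$ for each run and each prime $p\mid P$ that does not divide its length;
2. $1$ for each $0$-block without an $a$;
3. $1$ for each $j$ and each $j$-segment without a $b_{j-1}$;
4. $2^{|v|_a-P(N_{j-1}+2)}$ for each $j$ and each $j$-segment $v$.

*If $f(w)<1$, then $w$ has at least $N_k$ units.* No penalty of types 1–3 occurs, so runs consist of whole units. By type 4, each $j$-segment has at most $N_{j-1}+1$ units. We show by induction that each $j$-block has at least $N_j$ units. Type 2 gives the case $j=0$.

A $j$-block made of $m$ $j$-segments contains at least $m$ letters $b_{j-1}$. So it consists of at least $m+1$ blocks of level $j-1$. Its number $u$ of units satisfies
$$(m+1)N_{j-1}\le u\le m(N_{j-1}+1).$$
Thus $m\ge N_{j-1}$ and $u\ge N_j$. The whole word is a $k$-block.

*Some word has $f(w)<1$.* Write $N_k$ units in a row. In the gap after unit $i$, for $0<i<N_k$, put $b_j$ for the largest $j$ with $N_j\mid i$. Also put there every $c_j$ such that $N_{j-1}+1$ divides $i$ and $N_j$ does not.

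Every $0$-block has one unit, and every $j$-segment has $N_{j-1}+1$ units. Among the $N_{j-1}$ interior gaps of a $j$-segment, one has index divisible by $N_{j-1}$ and none has index divisible by $N_j$. So the segment contains $b_{j-1}$. Only penalties of type 4 remain, and they sum to at most $kN_k2^{-P}<1$.

*A small expression denotes $\min(f,1)$.* Fix binary codewords of equal length for the letters of $\Sigma$. Let $\sigma.\varepsilon$ be $\varepsilon$ prefixed by $r\langle i(-)\rangle$ for the successive bits $i$ of the code of $\sigma$. All expressions below have value $0$ on binary words that encode no word over $\Sigma$. For $m\in\mathbb L$ and a splitting set $\Gamma$, put
$$\mathsf{all}_m=\mu y.\,l\langle m\rangle\oplus\bigoplus_{\sigma\in\Sigma}\sigma.y,\qquad \mathsf{end}_m=l\langle m\rangle\oplus\bigoplus_{\sigma\in\Gamma}\sigma.\mathsf{all}_m .$$

A penalty of type 2, 3 or 4 on a piece has the form $m\prod_\sigma e_\sigma$, with one factor $e_\sigma\in\{0,1,2\}$ for each letter occurrence. The penalty of the first piece is denoted by
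$$\psi=\mu x.\ \mathsf{end}_m\oplus\bigoplus_{\sigma\notin\Gamma}\sigma.(e_\sigma x),$$
where $e_\sigma x$ stands for $\underline\emptyset$, $x$ or $x\oplus x$. For type 1 and a prime $p$, take instead
$$\psi=\mu x.\ a.(\mathsf{end}_1\oplus a.(\mathsf{end}_1\oplus\cdots a.(\mathsf{end}_1\oplus a.x)\cdots)),$$
with $p$ prefixes $a$. In each case, the sum over all pieces is denoted by
$$\psi\oplus\mu y.\Big(\bigoplus_{\sigma\in\Sigma}\sigma.y\oplus\bigoplus_{\sigma\in\Gamma}\sigma.\psi\Big).$$

The sum of these $O(k)$ expressions has size $k^{O(1)}$ and denotes $\min(f,1)$ on encoded words. It differs from $\mathsf{all}_1$ exactly on the codes of words with $f(w)<1$. Such words exist, and all have length at least $N_k$. ∎

### 7.2. Polynomial space for the usual monoids

**Theorem 5.** *Fix a weighted functor $\mathcal G$ in which each monoid is of one of the following kinds:*

1. *finitely generated, with elements named by binary multiplicities of fixed generators;*
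2. *a submonoid of $(\mathbb Q,+)$, with elements named by binary fractions;*
3. *idempotent, with word problem in PSPACE.*

*Then equivalence of $\mathcal G$-expressions is in PSPACE.*

This covers natural, integer, rational, modular and truncated counts with a fixed bound, as well as rational weights under minimum or maximum. It is also the upper bound known for classical regular expressions [24].

The *cap* of a vector at $t$ replaces each entry by its minimum with $t$. A *test* on a vector $z$ is a condition $\lambda(z,1)\equiv0\pmod r$, where $\lambda$ is an integer linear form and $r\ge0$. Modulus $0$ means equality. In order to prove the theorem, we first describe the word problems by caps and tests.

**Lemma 7.** *For each monoid $M$ as in Theorem 5 there is a $t\ge1$ with the following property. Given $m_1,\dots,m_j\in M$ as sums of names, and $\tau\in\{0,\dots,t\}^{2j}$, one can compute in polynomial space a list of tests of polynomial size. A pair $(x,y)\in\mathbb N^{2j}$ whose cap at $t$ is $\tau$ passes all these tests if and only if $\sum_ix_im_i=\sum_iy_im_i$.*

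*Proof.* For kind 2, clear denominators to obtain one test. For kind 3, take $t=1$. The answer depends only on $\tau$, so output either no test or a false one.

For kind 1, let $\theta$ be the kernel of the given surjection $\mathbb N^k\to M$. We recall the classical primary decomposition of $\theta$ (see [9]). By Rédei's theorem [18], congruences on $\mathbb N^k$ satisfy the ascending chain condition. So $\theta$ is a finite intersection of meet-irreducible congruences.

Let $P$ be the quotient by one of these, and let $e\in P$. By the chain condition there is a $t\ge1$ such that $a+2te=b+2te$ implies $a+te=b+te$. Then the congruence $\{(a,b):a+te=b+te\}$ and the congruence collapsing $te+P$ to a point intersect in the identity. One of them must be the identity, so $e$ is cancellable or $te$ is absorbing. Choose one $t$ that works for all $k$ generators in all these quotients.

*Claim.* Suppose $(x,y)=\sum_ic_i(x_i,y_i)\in\mathbb N^{2k}$, with integers $c_i$ summing to $1$. Suppose also that the pairs $(x_i,y_i)$ lie in $\theta$ and have the same cap $(x^0,y^0)$ as $(x,y)$. Then $(x,y)\in\theta$.

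It suffices to check $[x]=[y]$ in each quotient $P$. Write $x=x^0+x'$, and similarly for $y,x_i,y_i$. The primed vectors are supported where the corresponding cap equals $t$.

Suppose first that $x^0$ equals $t$ at a non-cancellable generator. Then $[x]=[x_1]=[y_1]$ is the absorbing element $\infty$. If $y^0$ also equals $t$ at such a generator, then $[y]=\infty$. Otherwise $[y_1']$ is cancellable, and $[y^0]+[y_1']=\infty+[y_1']$ again gives $[y^0]=[y]=\infty$. The case of $y^0$ is symmetric.

In the remaining case all primed vectors are cancellable. Embed $P$ in the monoid obtained by inverting its cancellable elements. The units $u_i=[x_i']-[y_i']$ satisfy $[x^0]+u_i=[y^0]$. So each $u_i-u_1$ belongs to the group of units that fix $[x^0]$. Hence
$$[x^0]+[x']-[y']=[x^0]+\sum_ic_iu_i=[x^0]+u_1=[y^0],$$
which proves the claim.

By the claim, a vector $z$ of a given cap lies in $\theta$ if and only if $(z,1)$ lies in the group generated by all $(z',1)$ with $z'\in\theta$ of that cap. A subgroup of $\mathbb Z^{2k+1}$ is defined by finitely many linear equations and congruences. This gives a fixed finite table of tests for $M$.

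Finally, write the $m_i$ as the rows of a matrix $C$ over $\mathbb N$. The cap of $(x,y)$ determines the cap of $(xC,yC)$. Look up the tests for that cap and substitute $xC$ and $yC$. ∎

*Proof of Theorem 5.* By (1) and Lemma 1, it suffices to decide $\approx_E$ on $K$ in polynomial space. Let $m=|Q|+1$, and choose a threshold $t$ that works for all monoids of $\mathcal G$. Their word problems are in PSPACE by Lemma 7. So is equality in $\mathcal F(K/E)$ for each ingredient $\mathcal F$, by recursion on $\mathcal F$.

The cap of $(x,y)\in\mathbb N^{2m}$ determines whether $h_E(x)$ and $h_E(y)$ are $\infty$. It also determines which of $\bot,\top,\kappa_1,\kappa_2$ they carry at each sum outside the weights. If these data differ, the values differ, and if both values are $\infty$, they are equal.

Otherwise $h_E(x)=h_E(y)$ is a conjunction of polynomially many equations $\sum_qx_qm_q=\sum_qy_qm_q$. There is one for each constant that is present outside the weights. There is also one for each outermost $M^{(\mathcal F)}$ that is present and each element of $\mathcal F(K/E)$ occurring there in some $o_E(q)$. The coefficient $m_q$ is the corresponding entry of $o_E(q)$, or $0$ if there is none. By Lemma 7, we can compute from the cap, in polynomial space, a list of tests equivalent to $h_E(x)=h_E(y)$.

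Next we bound the length of a witness, by an integer form of Schützenberger's dimension argument [20]. Let $J=(2m+1)(t+1)^{2m}$, and view $\mathbb Z^J$ as having one block of $2m+1$ coordinates for each cap. Encode a pair $z$ by placing $(z,1)$ in the block of its cap and zeros elsewhere. The cap of a pair determines the caps of its successors, so each $T_\alpha$ acts on codes as an integer linear map. A pair passes its tests exactly when its code lies in a certain subgroup of $\mathbb Z^J$.

Fix $x,y\in K$. Let $\Lambda$ be the group generated by the codes of all $(xT_w,yT_w)$, and $\Lambda_j$ the subgroup generated by those with $|w|\le j$. For each prime $p$, the space $\Lambda/p\Lambda$ has dimension at most $J$. The images of the $\Lambda_j$ in it grow strictly until they fill it, so $\Lambda=\Lambda_J+p\Lambda$. The finitely generated group $\Lambda/\Lambda_J$ is therefore divisible, and hence trivial. So if $x\not\approx_Ey$, some test fails at a word of length at most $J$.

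The linear form of that test has a value with at most exponentially many bits. If the modulus is $0$, the value is non-zero, so some prime with polynomially many bits does not divide it.

A non-deterministic algorithm now guesses a modulus $r'\ge1$ with polynomially many bits, and then a word, letter by letter. It stores only the cap of the current pair and its residue modulo $r'$. It accepts if some test for the current cap has a modulus divisible by $r'$ and a value that is non-zero modulo $r'$. It can accept exactly when $x\not\approx_Ey$. Savitch's theorem completes the proof. ∎

## 8. Discussion

The decision theorem of [4] needs neither idempotence nor finiteness of the denoted systems. For weighted functors, decidability of the word problems is necessary and sufficient. The depth to be explored has a doubly exponential bound that does not depend on the monoids.

For finite coalgebras, generic partition refinement [26] decides behavioural equivalence efficiently, and our outer loop is a refinement of that kind. The expression languages of [6, 21] reduce to this finite setting. The expressions studied here can lie outside it, as the example in the introduction shows.

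Bisimulation up to congruence was developed for non-deterministic automata in [3] and for weighted automata in [2], where termination depends on the semiring. Equivalence of weighted automata is undecidable over the tropical semiring [12]. This does not conflict with Theorem 1, because our weights are added but never multiplied along a path.

Rédei's theorem was used in [10] to obtain finite bases for bisimulations. In [5, 14], the agreement of finitely generated and finitely presented algebras is used to study the domain of finitely generated behaviours. These works supply the qualitative idea behind termination. We are not aware of an earlier elementary bound of the kind given by Theorem 2. In the language of ideals, that theorem concerns binomials under monomial substitutions. For general polynomial substitutions, the corresponding zeroness problem is not primitive recursive [1]. Lemma 4 is related to the length bounds of Weber and Seidl [25] for finite monoids of matrices over $\mathbb N$. The separation of small from large entries in its proof is in the spirit of Rackoff [17].

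Several questions remain. The depth bounds $2^{2^{O(n^4)}}$ and $2^{2^{n^{\Omega(1)}}}$ differ in the top exponent. Theorem 5 fixes the functor, and we have not determined the complexity when monoid presentations are part of the input. We have also not given an axiomatization of the unrestricted language, or an implementation of the procedure.
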